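# Probability estimation from halfspace level sets under log-concave designs: the minimax rate and a Dirichlet eigenvalue

Claude

*Autonomous unpublished manuscript*

The estimator of Lee [1], following Wang, Shen and Liu [2], recovers $p(X)=\mathbb P(Y=1|X)$ by fitting a low-rank linear classifier to each level set $\{p>\pi\}$. Its analysis treats the levels one at a time. But level sets are nested, so their hyperplanes cannot cross inside the support of $X$. What is the minimax risk when every level set is a halfspace, and which property of $X$ decides it?

For every known log-concave design on $\mathbb R^D$, with no rank constraint, we show that the $L^1$ minimax risk is, up to universal constants,
$$\min\Big\{1,\ \Big(\frac{1+\sqrt\lambda}{n}\Big)^{1/3}+\sqrt{\frac Dn}\Big\}.$$
Here $\lambda$ is the **first Dirichlet eigenvalue of the symmetrized support** in isotropic coordinates (Theorem 0.1). Under a rank constraint we prove upper and lower bounds of the same form. They match for isotropic log-concave designs with i.i.d. entries or with a bounded, orthogonally invariant support. No margin condition is needed.

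**Setting.** Let $1\le r\le d_1\le d_2$, $D=d_1d_2$ and $V=rd_2$. We observe $n$ independent copies of $(X,Y)\in\mathbb R^{d_1\times d_2}\times\{0,1\}$. The law $\mu$ of $X$ is log-concave and isotropic (mean zero, identity covariance), with support $K$.

Let $\mathcal P_r$ consist of the functions $p$ into $[0,1]$ such that every set $\{p>\pi\}$ equals, up to a $\mu$-null set, some $\{x:\langle B,x\rangle+b>0\}$ with $\operatorname{rank}B\le r$. The case $r=d_1$ has no rank constraint. Put
$$R_n(r,\mu)=\inf_{\hat p}\sup_{p\in\mathcal P_r}\mathbb E\|\hat p-p\|_{L^1(\mu)}.$$

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_\Omega$ for the gauge of a convex set $\Omega$, and $G$ for a standard Gaussian matrix. The constants $c,C>0$ are universal, as are those in $\asymp$. Covering numbers $N$ use centers in the set. Allowing other centers, or passing to a subset, changes the radius by at most a factor 2.

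The set $K_0=K\cap(-K)$ contains the unit ball (Proposition 1(b) below). Define
$$\|B\|_\circ=\sup_{x\in K_0}\langle B,x\rangle\ge|B|,\qquad \|x\|_{(r)}=\max\{\langle B,x\rangle:\operatorname{rank}B\le4r,\ |B|\le1\},$$
$$K_r=\{x:\langle B,x\rangle\le\|B\|_\circ\text{ whenever }\operatorname{rank}B\le4r\},$$
$$\lambda=\inf_{\varphi\in H_0^1(\operatorname{int}K_0)}\frac{\int|\nabla\varphi|^2}{\int\varphi^2},\qquad \lambda_r^+=\inf_{\varphi\in H_0^1(\operatorname{int}K_r)}\frac{\int\|\nabla\varphi\|_{(r)}^2}{\int\varphi^2}.$$
Let $\lambda_r^-$ be the value of $\lambda$ for the law of the first $r$ rows of $X$. For $r=d_1$ we have $\lambda_r^-=\lambda_r^+=\lambda$.

A *path* is a right-continuous step function $\gamma$ on $[0,1]$ with finitely many jumps $\Delta\gamma(t)$, all in $[0,1)$. We set $\gamma(0-)=0$, so the initial value counts as a jump. Let $\Gamma_r$ be the set of matrix-valued paths with values of rank at most $2r$ and
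$$\operatorname{var}\gamma:=\sum_t\|\Delta\gamma(t)\|_\circ\le1,$$
and let $\Gamma=\Gamma_{d_1}$. Lemmas 1 and 2 use only that $K_0$ is closed, convex, symmetric and contains the unit ball.

**Lemma 1.** *For all $\epsilon>0$, $\ \log N(\epsilon,\Gamma_r,L^2)\le C\sqrt{\lambda_r^+}/\epsilon$.*

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^D$ and $Z_\gamma=\int_0^1\langle\gamma,dW\rangle$. Take $\varphi\in C_c^\infty(\operatorname{int}K_r)$ with $\int\varphi^2=1$, and put $A^2=\int\|\nabla\varphi\|_{(r)}^2$. Let $\zeta$ have density $\varphi^2$. For $\delta,\eta>0$, let $\rho$ be the density of $\delta\zeta+\sqrt\eta\,G$, with $G$ independent of $\zeta$.

Since $\zeta$ is bounded, $\nabla\log\rho$ is Lipschitz. Hence the equation
$$d\xi_t=dW_t+u_t\,dt,\qquad u_t=\tfrac12\nabla\log\rho(\xi_t),$$
has a stationary solution with marginal density $\rho$. The score of a convolution is a conditional expectation of the score of one summand, so Jensen's inequality gives $\mathbb E\|u_t\|_{(r)}^2\le A^2/\delta^2$. Summation by parts gives
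$$Z_\gamma=\langle\gamma(1),\xi_1\rangle-\sum_t\langle\Delta\gamma(t),\xi_t\rangle-\int_0^1\langle\gamma(t),u_t\rangle\,dt.\tag{1}$$

Fix $\gamma_0\in\Gamma_r$ and a finite set $F\subset\Gamma_r$ within $L^2$ distance $2a$ of $\gamma_0$. All jumps of these paths, and all values of $\gamma-\gamma_0$, have rank at most $4r$. Therefore
$$\max_{\gamma\in F}(Z_\gamma-Z_{\gamma_0})\le4\max_t\|\xi_t\|_{K_r}+2a\Big(\int_0^1\|u_t\|_{(r)}^2dt\Big)^{1/2},$$
where $t$ ranges over the finitely many jump times and $1$. At each such time, $\mathbb E(\|\xi_t\|_{K_r}-\delta)_+\le\sqrt{\eta D}$. Taking expectations, letting $\eta\to0$ and optimizing $\delta$, we obtain
$$\mathbb E\max_{\gamma\in F}Z_\gamma\le\inf_{\delta>0}\,(4\delta+2aA/\delta)\le C\sqrt{aA}.$$

If $F$ is $a$-separated, Sudakov's inequality gives $\log|F|\le CA/a$. Thus $N(a,\Gamma_r,L^2)\le e^{CA/a}N(2a,\Gamma_r,L^2)$. The covering number is $1$ for $a\ge1$. Multiply over $a=\epsilon,2\epsilon,4\epsilon,\dots$ and take the infimum over $\varphi$. □

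**Remark 1.** For $K_0=[-1,1]$, Lemma 1 is the classical bound [3]: real paths of variation at most one have $L^2$ entropy at most $C/\epsilon$. Bounds for paths in metric spaces, in terms of doubling dimension, appear in [4]. The next lemma shows that $\sqrt\lambda$ is the right coefficient. Its second step uses the link between small balls and entropy due to Kuelbs and Li [5]. Its first step is a standard heat-kernel estimate; compare [6, Lemma 5.1].

**Lemma 2.** *If $0<\epsilon\le c\sqrt\lambda/D$, then $\log N(\epsilon,\Gamma,L^1)\ge(c\sqrt\lambda-C)/\epsilon$.*

*Proof.* Let $\beta_t=W_1-W_t$. Let $T$ be the set of continuous curves in $K_0$, and put $P(\delta)=\mathbb P(\beta\in\delta T)$.

*Step 1: small balls.* We claim that
$$P(\delta)\ge e^{-\lambda/(2\delta^2)},\qquad\text{and}\qquad P(\delta)\le2e^{-\lambda/(20\delta^2)}\ \text{ if }\lambda\ge80D\delta^2.\tag{2}$$
The Brownian semigroup $S_t$, killed outside an open set with first eigenvalue $\kappa$, has $L^2$ norm $e^{-\kappa t/2}$. By symmetry of its kernel, the norm of $S_1$ is at most $\sup_xS_11(x)$. For the set $\operatorname{int}(\delta K_0)$, Anderson's inequality bounds this supremum by $P(\delta)$. This proves the first claim.

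For the second, use $\operatorname{int}(2\delta K_0)$, so that $\kappa=\lambda/(4\delta^2)\ge20D$. Let $\mathcal B$ be the centered ball of radius $\sqrt\kappa$. Write $S_1=S_{1/2}S_{1/2}$ and bound the first kernel by the free one, whose $L^2$ norm is $(2\pi)^{-D/4}$. Then
$$S_1\mathbb 1_{\mathcal B}(0)\le(2\pi)^{-D/4}e^{-\kappa/4}\operatorname{vol}(\mathcal B)^{1/2}\le(e\kappa/D)^{D/4}e^{-\kappa/4}\le e^{-\kappa/5}.$$
Chernoff's bound gives $\mathbb P(W_1\notin\mathcal B)\le(e\kappa/D)^{D/2}e^{-\kappa/2}\le e^{-\kappa/5}$. Adding the two proves (2).

*Step 2: local width.* Let $w(a)=\mathbb E\sup\{Z_\gamma:\gamma\in\Gamma,\ \|\gamma\|_2\le a\}$. We show that
$$w(a)\ge c\,(a\sqrt\lambda)^{1/2}\qquad\text{for }0<a\le\sqrt\lambda/D.\tag{3}$$
Take any $\delta>2w(a)$. With probability at least $1/2$, the linear functional $\gamma\mapsto Z_\gamma$ is bounded by $\delta\max\{\operatorname{var}\gamma,\|\gamma\|_2/a\}$. By the Hahn–Banach theorem, it is then the sum of a functional bounded by $\delta\operatorname{var}\gamma$ and a functional $\int\langle\gamma,v\rangle$ with $\|v\|_2\le\delta/a$. Testing with $\gamma=B\,\mathbb 1_{[t,1]}$ shows that
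$$\beta\in\delta T+(\delta/a)\mathcal H,\qquad\mathcal H=\Big\{t\mapsto\int_t^1v:\ \|v\|_2\le1\Big\}.$$

By the Cameron–Martin formula, a translate of $\theta T$ by an element of $M\mathcal H$ has probability at least $e^{-M^2/2}P(\theta)$. Take a maximal disjoint family of such translates. By (2), $M\mathcal H$ is covered by $\exp(M^2/2+\lambda/(2\theta^2))$ translates of $2\theta T$.

Choose $\theta^2=a\sqrt\lambda/2$ and $M=2\theta/a$, and rescale. Then $(\delta/a)\mathcal H$ is covered by $e^{2\sqrt\lambda/a}$ translates of $\delta T$. Anderson's inequality gives
$$\tfrac12\le e^{2\sqrt\lambda/a}P(2\delta).$$
By (2), either $\lambda<320D\delta^2$ or $\lambda/(80\delta^2)\le2\sqrt\lambda/a+\log4$. Since $1\le D\le\sqrt\lambda/a$, both cases give $\delta^2\ge a\sqrt\lambda/320$. This proves (3).

*Step 3: entropy in $L^2$.* Split Dudley's integral at radius $2\theta a$ and use Lemma 1 below that radius:
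$$w(a)\le C(\theta a\sqrt\lambda)^{1/2}+Ca\sqrt{\log N(\theta a,\Gamma,L^2)}.$$
For a small universal $\theta$, comparison with (3) yields
$$\log N(3\epsilon,\Gamma,L^2)\ge c_1\sqrt\lambda/\epsilon\qquad\text{for }0<\epsilon\le c\sqrt\lambda/D.\tag{4}$$
Such $\epsilon$ are bounded by a constant, because $K_0$ contains the unit ball and so $\lambda\le CD^2$.

*Step 4: from $L^2$ to $L^1$.* Fix a small $\eta>0$ and split $[0,1]$ into $m=\lceil1/(\eta\epsilon)\rceil$ equal cells. Given $\gamma\in\Gamma$, choose $\gamma'$ from a minimal $L^1$ net with $\|\gamma-\gamma'\|_1\le\eta\epsilon$. Call a cell bad if $|\gamma-\gamma'|>\epsilon$ somewhere on it.

In a bad cell, either the Euclidean variation of $\gamma-\gamma'$ is at least $\epsilon/2$, or $|\gamma-\gamma'|>\epsilon/2$ throughout. There are at most $4/\epsilon$ cells of the first kind. Those of the second kind have total length at most $2\eta$. So the bad cells have total length at most $6\eta$.

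Concatenate the restrictions of $\gamma-\gamma'$ to the bad cells and rescale time. The result lies in $2\Gamma$. By Lemma 1, these restrictions can be approximated within $\epsilon$ in $L^2$ from a set of log-cardinality $C\sqrt{\eta\lambda}/\epsilon$. On the other cells the error is already at most $\epsilon$. Counting the choices of bad cells,
$$\log N(3\epsilon,\Gamma,L^2)\le\log N(\eta\epsilon,\Gamma,L^1)+m\log2+C\sqrt{\eta\lambda}/\epsilon.$$
Fix $\eta$ with $C\sqrt\eta\le c_1/2$ and apply (4). □

**Proposition 1** (Thm 5.14 in [7], Lemma 7 in [8], and [9])**.**

*(a) An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|x|}$ everywhere, and at least $c$ on the centered disc of radius $1/9$.*

*(b) The standard deviation of a nonnegative log-concave random variable is at most its mean.*

By (b), an affine function $h\ge0$ on $K$ satisfies $|\nabla h|\le h(0)=\mathbb Eh(X)$. In particular $K$ contains the unit ball. Also, every affine function satisfies $\|h\|_2^2=h(0)^2+|\nabla h|^2$ in $L^2(\mu)$.

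Let $\mathcal M_r$ be the set of paths $(h_s)_{s\in[0,1]}$ of affine functions such that

- every jump is nonnegative on $K$;
- $h_1(0)\le1$;
- every slope $\nabla h_s$ has rank at most $2r$.

Write $\mathcal M=\mathcal M_{d_1}$, and let $\nabla\mathcal M$ be its set of slope paths. The first condition is the kind of non-crossing constraint used for quantile planes in [10].

**Lemma 3.** *For all $\epsilon>0$, $\log N(\epsilon,\mathcal M_r,L^2)\le C(1+\sqrt{\lambda_r^+})/\epsilon$. If $0<\epsilon\le c\sqrt\lambda/D$, then $\log N(\epsilon,\nabla\mathcal M,L^1)\ge(c\sqrt\lambda-C)/\epsilon$.*

*Proof.* If $h\ge0$ on $K$, then $\|\nabla h\|_\circ\le h(0)$. So the slope paths of $\mathcal M_r$ lie in $\Gamma_r$. Apply Lemma 1 to the slopes and Remark 1 to the intercepts.

The polar $K^\circ$ is compact, and $K_0^\circ=\operatorname{conv}(K^\circ\cup-K^\circ)$. A jump $B$ with $\|B\|_\circ=a$ can therefore be written as $a\theta y-a(1-\theta)y'$, with $y,y'\in K^\circ$ and $\theta\in[0,1]$. This is the difference of the slopes of
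$$a(1-\theta)(1-\langle y',x\rangle)\quad\text{and}\quad a\theta(1-\langle y,x\rangle),$$
both nonnegative on $K$. Hence $\Gamma\subset\nabla\mathcal M-\nabla\mathcal M$, and Lemma 2 gives the second claim. □

**Lemma 4.** *(a) For affine $f\ne0$ and $g$, and $k\in\{0,1\}$,*
$$\mathbb E\big[|g|^k\,\mathbb 1_{\{|f|\le|g|\}}\big]\le C\|g\|_2^{k+1}/\|f\|_2.$$

*(b) If $\nu,\nu'$ are unit vectors and $|t|,|t'|\le1/18$, then*
$$\mu\big(\{\langle\nu,x\rangle>t\}\triangle\{\langle\nu',x\rangle>t'\}\big)\ge c|\nu-\nu'|.$$

*Proof.* Both claims concern a two-dimensional marginal. If $D=1$, append an independent Gaussian coordinate.

(a) By homogeneity, take $\|f\|_2=1$, and put $\delta=\|g\|_2$. On the disc of integer radius $l\ge1$ we have $|g|\le2\delta l$. The part of this disc where $|f|\le2\delta l$ has area at most $C\delta l^3$. Indeed, if $|\nabla f|\ge1/(4l)$, it lies in a strip of width $16\delta l^2$. Otherwise $|f|>1/2$ on the disc, so it is empty unless $\delta l>1/4$. Sum over annuli using Proposition 1(a).

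(b) The integral of $x$ over $\{|x|\le1/9,\ \langle\nu,x\rangle>t\}$ is $a(t)\nu$, where $a(t)=\frac23(1/81-t^2)^{3/2}\ge c$. Moreover,
$$|a(t)\nu-a(t')\nu'|^2\ge a(t)a(t')|\nu-\nu'|^2.$$
So the symmetric difference has area at least $c|\nu-\nu'|$ inside this disc. Apply Proposition 1(a). □

We now define the candidates for the estimator. Fix $\epsilon\in(0,1/2]$ and put
$$m=\lceil1/\epsilon\rceil,\qquad J=\lceil\log_2(1/\epsilon)\rceil,\qquad u_j=\min\{1,C_12^{-|j|}\},$$
where $C_1$ is a large universal constant. Consider the paths in $\mathcal M_r$ that are constant on $m$ equal cells, written $(h_1,\dots,h_m)$. By Lemma 3, they have an $L^2$ net $\mathcal N_j$ of radius $\epsilon/(1+|j|)^2$ with
$$\log|\mathcal N_j|\le C(1+|j|)^2\big(1+\sqrt{\lambda_r^+}\big)/\epsilon.\tag{5}$$

Let $\mathcal Q$ be the class of functions $q=m^{-1}\sum_{i=1}^m\mathbb 1_{Q_i}$, with $K\supset Q_1\supset\dots\supset Q_m$, that have the following structure. The indices split into consecutive, possibly empty, intervals $I_{-J-1},\dots,I_{J+1}$. On the first interval $Q_i=K$, and on the last $Q_i=\emptyset$. For each $|j|\le J$:

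- there are affine $f,g$ with slopes of rank at most $r$, and $h\in\mathcal N_j$, such that $Q_i=K\cap(\{g>0\}\cup\{f-h_i>0\})$ for all $i\in I_j$;
- for $i\in I_j$, we have $\mu(Q_i)\le u_j$ if $j\ge0$, and $\mu(K\setminus Q_i)\le u_j$ if $j<0$.

**Lemma 5.** *Every $p\in\mathcal P_r$ is within $C\epsilon$ of $\mathcal Q$ in $L^1(\mu)$.*

*Proof.* Let $H_i=\{p>i/m\}$. The function $m^{-1}\sum_i\mathbb 1_{H_i}$ is within $1/m$ of $p$. Put the indices with $\mu(H_i)=1$ in $I_{-J-1}$, and those with $\mu(H_i)=0$ in $I_{J+1}$. For the others, write $H_i=\{f_i>0\}$ up to a null set.

The open set $\operatorname{int}K\cap\{f_i<0<f_{i+1}\}$ is null, hence empty. Separate the convex set $(f_i,f_{i+1})(\operatorname{int}K)$ from the corresponding open quadrant. This gives $af_i\ge bf_{i+1}$ on $K$, with $a,b\ge0$ not both zero. Neither vanishes, since both halfspaces have measure in $(0,1)$. After rescaling the $f_i$ successively, we may assume $f_i\ge f_{i+1}$ on $K$.

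Split these indices into two groups. In the group with $f_i(0)\le0$, let $s$ be the first index. In the group with $f_i(0)>0$, let $s$ be the last. Within each group, define
$$z_i=|\nabla f_s|+|f_i(0)|,\qquad l_i=\lfloor\log_2(z_i/z_s)\rfloor\ge0.$$
Give $i$ the label $j=l_i$ in the first group, and $j=-1-l_i$ in the second. The labels are nondecreasing in $i$, and they define the intervals $I_j$.

The function $f_i-f_s$ has constant sign on $K$, and its mean has absolute value $z_i-z_s$. Proposition 1(b) gives $|\nabla f_s|\le|\nabla f_i|+|f_i(0)|$, so
$$\|f_i\|_2\ge z_i/\sqrt5.\tag{6}$$
The set $H_i$ in the first group, and its complement in the second, lies in $\{|f_i-f_s|\le|f_s|\}$. By Lemma 4(a), for $l_i\ge1$ its measure is at most
$$Cz_s/(z_i-z_s)\le C/(2^{l_i}-1).$$
Thus the measure is at most $u_j$ in all cases. Indices with $|j|>J$ can be moved to the two end intervals at total cost $C\epsilon$.

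Now fix a nonempty $I_j$ with $|j|\le J$, and divide its functions by $2^{l_i}z_s$. Let $f$ and $g$ be its first and last functions, and put $h_i=f-f_i$. Extend $h$ by zero before $I_j$, and by its last value after $I_j$. Then $h\in\mathcal M_r$.

Choose the nearest $h'\in\mathcal N_j$ and set $Q_i=K\cap(\{g>0\}\cup\{f-h_i'>0\})$. These sets decrease in $i$, and they lie between $K\cap\{g>0\}$ and $K\cap\{f>0\}$. So they satisfy the measure constraints and are nested across different intervals. Finally, (6) and Lemma 4(a) give
$$\frac1m\sum_{i\in I_j}\mu(Q_i\triangle H_i)\le\frac Cm\sum_{i\in I_j}\|h_i-h_i'\|_2\le\frac{C\epsilon}{(1+|j|)^2}.$$
Sum over $j$. □

**Lemma 6.** *There is a class $\mathcal G\subset\mathcal P_{d_1}$ of functions with values in $[1/4,3/4]$ such that*
$$\log N(\epsilon,\mathcal G,L^2(\mu))\le C(1+\sqrt\lambda)/\epsilon\qquad\text{for all }\epsilon>0,$$
$$\log N(\epsilon,\mathcal G,L^1(\mu))\ge(c\sqrt\lambda-C)/\epsilon\qquad\text{for }0<\epsilon\le c\sqrt\lambda/D.$$

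*Proof.* Fix a unit vector $\nu_0$. For $h\in\mathcal M$ and $x\in K$, define
$$f_s(x)=\langle\nu_0,x\rangle-\frac{s+h_s(x)}{40},\qquad L_h(x)=\int_0^1\mathbb 1_{\{f_s(x)>0\}}\,ds.$$
Let $\mathcal G=\{1/4+L_h/2:h\in\mathcal M\}$. The map $s\mapsto f_s(x)$ is right-continuous and decreases at rate at least $1/40$. Hence $\{L_h>s\}=\{f_s>0\}$ for $s\in[0,1)$, and $|L_h-s|\le40|f_s|$. In particular $\mathcal G\subset\mathcal P_{d_1}$.

For $s$ strictly between $L_h(x)$ and $L_{h'}(x)$, exactly one of $f_s(x)$ and $f'_s(x)$ is positive. Therefore
$$(L_h-L_{h'})^2\le80\int_0^1|f_s-f_s'|\,\mathbb 1_{\{|f_s|\le|f_s-f_s'|\}}\,ds.$$
Since $\|f_s\|_2\ge39/40$, Lemma 4(a) gives $\|L_h-L_{h'}\|_2^2\le C\int_0^1\|h_s-h_s'\|_2^2\,ds$. Lemma 3 now proves the upper bound.

Write $\nabla f_s=\ell_s\nu_s$ with $\ell_s>0$ and $|\nu_s|=1$. The hyperplane $\{f_s=0\}$ is within $2/39<1/18$ of the origin. By Lemma 4(b),
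$$\|L_h-L_{h'}\|_1=\int_0^1\mu(\{f_s>0\}\triangle\{f_s'>0\})\,ds\ge c\int_0^1|\nu_s-\nu_s'|\,ds.$$
The real paths $\ell$ have variation at most $2$, so their entropy is at most $C/\epsilon$. Since $\nabla h_s=40(\nu_0-\ell_s\nu_s)$,
$$\log N(C\epsilon,\nabla\mathcal M,L^1)\le\log N(\epsilon,\mathcal G,L^1(\mu))+C/\epsilon.$$
Apply Lemma 3 again. □

**Proposition 2** ([11], and Cor 5.1 in [12])**.**

*(a) For $N\ge v$, any $N$ polynomials of degree at most two in $v$ real variables have at most $(CN/v)^v$ sign patterns.*

*(b) If a countable class of events has VC dimension at most $v\ge1$ and probabilities at most $u\le1$, then*
$$\mathbb E\sup|\mathbb P_n-\mathbb P|\le C\Big(\sqrt{\frac{uv\log(e/u)}n}+\frac{v\log(e/u)}n\Big).$$

**Theorem 0.1.** *Assume that*

- *A.1 The design $\mu$ is log-concave and isotropic.*
- *A.2 The estimator may depend on $\mu$ and $r$.*

*Define*
$$\psi_n(t)=\min\Big\{1,\ \Big(\frac{1+\sqrt t}{n}\Big)^{1/3}+\sqrt{\frac{rd_2}{n}}\Big\}.$$
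*Then, for all $n\ge1$ and $1\le r\le d_1\le d_2$,*
$$c\,\psi_n(\lambda_r^-)\le R_n(r,\mu)\le C\,\psi_n(\lambda_r^+).$$
*In particular, without a rank constraint, $R_n(d_1,\mu)\asymp\psi_n(\lambda)$.*

**Remark 2.** The unconstrained class is invariant under invertible affine maps, so isotropy is then only a choice of coordinates. Up to universal constants, the risk depends on a full-dimensional log-concave design only through its mean, covariance and support. The eigenvalue affects the order of the risk only when $\lambda\gtrsim1$ and $n\gtrsim D^3/\lambda$.

*Proof.* **Upper bound.** Put $A=1+\sqrt{\lambda_r^+}$ and $\epsilon=(A/n)^{1/3}+\sqrt{V/n}$. We may assume $\epsilon\le1/2$. Let $\mathcal Q_0$ be a countable $L^1(\mu)$-dense subset of $\mathcal Q$.

We use a testing estimator of the type introduced by Baraud [13]. Define the antisymmetric statistic
$$\Psi(q,q')=\frac1n\sum_{i=1}^nY_i\operatorname{sign}(q'-q)(X_i)-\int\frac{q+q'}2\operatorname{sign}(q'-q)\,d\mu.$$
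Let $\hat p\in\mathcal Q_0$ minimize $\sup_{q'\in\mathcal Q_0}\Psi(q,q')$ to within $1/n$.

By Lemma 5, some $\bar p\in\mathcal Q_0$ satisfies $\|p-\bar p\|_1\le C\epsilon$. Put $\Xi=\sup_{q\in\mathcal Q_0}|\Psi(\bar p,q)-\mathbb E\Psi(\bar p,q)|$. For every $q\in\mathcal Q_0$,
$$\Psi(\bar p,q)\le\|p-\bar p\|_1-\tfrac12\|q-\bar p\|_1+\Xi.$$
By the definition of $\hat p$, it follows that
$$\tfrac12\|\hat p-\bar p\|_1-\|p-\bar p\|_1-\Xi\le\Psi(\hat p,\bar p)\le\|p-\bar p\|_1+\Xi+1/n.$$
It remains to show that $\mathbb E\,\Xi\le C\epsilon$.

Set $Q_0=K$ and $Q_{m+1}=\emptyset$. The sets $\{q\ge\bar p\}$ and $\{q>\bar p\}$ both have the form $S=\{x:x\in Q_{k(x)}\}$, with $k=m\bar p$ and $k=m\bar p+1$ respectively. In both cases the function $k$ does not depend on $q$. Let $k_0$ be the number of indices preceding $I_0$. Then
$$\mathbb 1_S=\mathbb 1_{\{k\le k_0\}}-\sum_{j=-J}^{-1}\mathbb 1_{S_j}+\sum_{j=0}^J\mathbb 1_{S_j},$$
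where $S_j=\{k\in I_j\}\setminus S$ for $j<0$, and $S_j=\{k\in I_j\}\cap S$ for $j\ge0$. Nestedness gives $\mu(S_j)\le u_j$.

We bound the VC dimension of the class of sets $S_j$. On $N$ points, the condition $k\in I_j$ has at most $(N+1)^2$ patterns. Fix $h\in\mathcal N_j$, and factor the slopes of $f$ and $g$ as products of $d_1\times r$ and $r\times d_2$ matrices. Each of $g(x)$ and $f(x)-h_{k(x)}(x)$ is then a quadratic polynomial in at most $3V$ parameters.

By Proposition 2(a), the total number of patterns is at most $|\mathcal N_j|(CN/V)^{CV}$ for $N\ge3V$. By (5), the VC dimension is therefore at most
$$C(V+\log|\mathcal N_j|)\le C(1+|j|)^2n\epsilon^2.$$

The sets $\{k\le k_0\}$ form a chain, so their VC dimension is at most one. Also, $\operatorname{sign}(q-\bar p)=\mathbb 1_{\{q>\bar p\}}+\mathbb 1_{\{q\ge\bar p\}}-1$. Apply Proposition 2(b) to all these sets, intersected with $\{Y=1\}$:
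$$\mathbb E\,\Xi\le\frac C{\sqrt n}+C\sum_{|j|\le J}\Big(2^{-|j|/2}(1+|j|)^{3/2}\epsilon+(1+|j|)^3\epsilon^2\Big)\le C(\epsilon+J^4\epsilon^2)\le C\epsilon.$$

**Lower bound.** We use functions of the first $r$ rows of $X$. Their law is isotropic and log-concave in dimension $V$, and every affine function of them has slope of rank at most $r$. For probability functions with values in $[1/4,3/4]$, the Kullback–Leibler divergence of the sample is at most $Cn\|p-p'\|_2^2$. We prove three bounds.

(i) $R_n\ge cn^{-1/3}$. Split the range of one coordinate into $m=\lceil n^{1/3}\rceil$ intervals of equal probability. On the $i$th interval, let $p=1/4+(i-1+\omega_i)/(2m)$, with $\omega_i\in\{0,1\}$. These functions are monotone in that coordinate. Changing one $\omega_i$ changes $p$ by $1/(2m^2)$ in $L^1$, at divergence at most $Cn/m^3$. Assouad's lemma gives the claim.

(ii) $R_n\ge c\min\{1,\sqrt{V/n}\}$. For bounded $V$ this follows from (i). Otherwise take $p=1/2+\delta\,\mathbb 1_{\{\langle\nu,x\rangle>0\}}$, where $\nu$ ranges over a $1/2$-separated set of $e^{cV}$ unit vectors. By Lemma 4(b), these functions are $c\delta$-separated in $L^1$. Fano's inequality applies when $\delta$ is a small multiple of $\min\{1,\sqrt{V/n}\}$.

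(iii) Suppose that $\lambda_r^-$ exceeds a large universal constant and that $n\ge V^3/\lambda_r^-$. Put $\delta=(\sqrt{\lambda_r^-}/n)^{1/3}$. Then
$$\delta\le\sqrt{\lambda_r^-}/V,\qquad n\delta^2=\sqrt{\lambda_r^-}/\delta\ge1.$$
For small $\eta>0$, Lemma 6 in dimension $V$ gives an $\eta\delta$-separated subset of $\mathcal G$ in $L^1$, of log-cardinality at least $cn\delta^2/\eta$.

Put the uniform prior on this subset. As in Yang and Barron [14], compare the law of the sample with the uniform mixture over an $L^2$ net. This bounds the mutual information by
$$\log N(\delta,\mathcal G,L^2(\mu))+Cn\delta^2\le C'n\delta^2.$$
For a small universal $\eta$, Fano's inequality gives $R_n\ge c\delta$.

If $\lambda_r^-$ is bounded, (i) and (ii) already give the theorem. If $n<V^3/\lambda_r^-$, then $(\sqrt{\lambda_r^-}/n)^{1/3}<\sqrt{V/n}$, and they again suffice. The remaining case is covered by (ii) and (iii). □

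The first two examples use recent results from convex geometry. Theorem 0.1 does not depend on them.

**Proposition 3** (Thm 5.1 in [15] with [16], and Thm 1.2 in [17])**.** *Let $X$ be isotropic and log-concave in $\mathbb R^D$, with support $K$.*

*(a) There is a centered random vector $\zeta\in K$ whose density $\rho$ has Fisher information $\int|\nabla\rho|^2/\rho\le CD$.*

*(b) Every gauge satisfies $\mathbb E\|G\|\le C\sqrt{\log(eD)}\,\mathbb E\|X\|$.*

**Example 1.** Let $\mu$ be uniform on any convex body in $\mathbb R^D$, symmetric or not, and impose no rank constraint. Then $\lambda\asymp D$, so
$$R_n\asymp\min\big\{1,\ D^{1/6}n^{-1/3}+\sqrt{D/n}\big\}.$$

*Proof.* Work in isotropic coordinates. The Gaussian maximizes entropy at given covariance, so $\operatorname{vol}(K)^{1/D}\le\sqrt{2\pi e}$. The Faber–Krahn inequality gives $\lambda\ge cD$.

For symmetric $K$, the reverse bound is contained in [15, Thm 5.7]. For general $K$, we need it for $K\cap(-K)$, and we derive it from Lemma 3. Partition $\nabla\mathcal M$ into finitely many parts, on each of which $\gamma(1)$ varies by at most $1/\operatorname{diam}K$. On each part, repeat the proof of Lemma 1 with the vector $\zeta$ of Proposition 3(a).

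In (1), the jump constraint of $\mathcal M$ gives
$$-\sum_t\langle\Delta\gamma(t),\xi_t\rangle\le\max_t\|\xi_t\|_K.$$
The corresponding sum for the fixed path $\gamma_0$ has mean zero, because $\zeta$ is centered. As $\eta\to0$, the endpoint term $\langle\gamma(1)-\gamma_0(1),\xi_1\rangle$ contributes at most $\delta$. Therefore
$$\mathbb E\max_{\gamma\in F}(Z_\gamma-Z_{\gamma_0})\le2\delta+Ca\sqrt D/\delta.$$
As before, $\log N(\epsilon,\nabla\mathcal M,L^2)\le C\sqrt D/\epsilon+C_K$, where $C_K$ does not depend on $\epsilon$. Compare with the lower bound of Lemma 3 and let $\epsilon\to0$. This gives $\lambda\le CD$. □

**Example 2.** Every isotropic log-concave design satisfies $\lambda_r^+\le CV\log(eD)$. Hence
$$R_n(r,\mu)\le C\big(rd_2\log(eD)\big)^{1/6}n^{-1/3}+C\sqrt{rd_2/n}.$$

*Proof.* Put $w=\mathbb E\|G\|_{K_r}$. We first show that
$$\lambda_r^+\le CVw^2.\tag{7}$$
If $w=0$, then $K_r$ is the whole space and $\lambda_r^+=0$. Otherwise, let $g$ be the standard Gaussian density and put $\varphi=\sqrt g\,\chi(\|x\|_{K_r}/w)$. Here $\chi$ equals one on $[0,2]$, is linear on $[2,3]$, and vanishes beyond $3$.

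Markov's inequality gives $\int\varphi^2\ge1/2$. The gauge is $\sqrt{\pi/2}\,w$-Lipschitz, so
$$\int\|\nabla\varphi\|_{(r)}^2\le C+Cr\,\mathbb E\|G\|_{\rm op}^2\le CV.$$
Since $\varphi$ is supported in $3wK_r$, rescaling proves (7). Finally, $w\le2\mathbb E\|G\|_K\le C\sqrt{\log(eD)}$, by Proposition 3(b) and $\|X\|_K\le1$. □

**Example 3.** Under A.1, let $K$ be the unit ball of a norm invariant under left and right orthogonal multiplication. Let $\tau$ be the norm of a matrix with $r$ singular values equal to one and the rest zero. Then
$$\lambda_r^-\asymp\lambda_r^+\asymp rd_2^2\tau^2.$$

*Proof.* Suppose $B$ has rank at most $4r$, and replace its nonzero singular values by one. The resulting matrix has norm at most $4\tau$. Pairing it with $B$ gives $\|B\|_{\rm nuc}\le4\tau\|B\|_\circ$. Hence $\|x\|_{K_r}\le4\tau\|x\|_{\rm op}$, and (7) gives $\lambda_r^+\le Crd_2^2\tau^2$.

For $x\in K$, let $x'$ be obtained by setting all but the first $r$ rows to zero. Averaging over a sign change shows that $x'\in K$. Averaging over permutations of its $r$ singular values shows that $\|x'\|_{\rm nuc}\le r/\tau$.

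By Urysohn's inequality, the nuclear-norm unit ball of $\mathbb R^{r\times d_2}$ has volume radius at most $C/\sqrt r$. So the support of the marginal has volume radius at most $C\sqrt r/\tau$. The Faber–Krahn inequality in dimension $V$ gives $\lambda_r^-\ge cV^2\tau^2/r=c\,rd_2^2\tau^2$.

The two remaining comparisons follow from $\lambda_r^-\le C\lambda_r^+$, which we check directly. The marginal has support $K\cap E$, where $E$ is the space of matrices supported on the first $r$ rows. Take a test function on $K_r$ and restrict it to the slices parallel to $E$. Each slice of $K_r$ projects into $K\cap E$, because elements of $E$ have rank at most $r$. For the same reason, the gradient along $E$ has length at most $\|\nabla\varphi\|_{(r)}$. Integrating the Rayleigh inequality over the slices gives $\lambda_r^-\le\lambda_r^+$. □

**Example 4.** Let $X$ have i.i.d. log-concave entries with mean zero and variance one, so that $K_0=[-a,a]^D$ for some $a\in[1,\infty]$. Then $\lambda_r^-\asymp\lambda_r^+\asymp V/a^2$, both being zero if $a=\infty$.

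*Proof.* Assume $a<\infty$. The eigenvalue of the cube is $\lambda_r^-=\pi^2V/(4a^2)$. The slicing argument of Example 3 gives $\lambda_r^-\le\lambda_r^+$ here too.

For the upper bound, take $\varphi=\prod_{i,j}\cos^4(\pi x_{ij}/(2a))$ on $K_0$. Under the density proportional to $\varphi^2$, the matrix $M=\nabla\varphi/\varphi$ has i.i.d. symmetric entries with fourth moment at most $C/a^4$. Latała's bound [18] gives $\mathbb E\|M\|_{\rm op}\le C\sqrt{d_2}/a$. The Hoffmann-Jørgensen inequality [19, Ch. 6] then gives
$$\mathbb E\|M\|_{\rm op}^2\le C(\mathbb E\|M\|_{\rm op})^2+C\,\mathbb E\max_{i,j}M_{ij}^2\le Cd_2/a^2.$$
Since $\|M\|_{(r)}^2\le4r\|M\|_{\rm op}^2$, the claim follows. □

**Remark 3.** Consider $d\times d$ features. The isotropic Frobenius ball has radius $\sqrt{d^2+2}$, and the isotropic operator-norm ball has radius $\sqrt{2d+1}$. For $n\ge rd$, Examples 3 and 4 give the following orders of $R_n(r,\mu)$.

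| Design | Minimax risk, up to universal constants |
|---|---|
| Standard Gaussian | $n^{-1/3}+\sqrt{rd/n}$ |
| Uniform on the Frobenius ball | $r^{1/3}n^{-1/3}+\sqrt{rd/n}$ |
| Uniform on the operator-norm ball | $(rd)^{1/6}n^{-1/3}+\sqrt{rd/n}$ |
| Uniform on the cube | $(rd)^{1/6}n^{-1/3}+\sqrt{rd/n}$ |

The last two rows show that the general bound in Example 2 is sharp up to its factor $\log^{1/6}(eD)$.

**Remark 4.** The closest statistical result is by Lee, Li, Zhang and Wang [20], who call the members of $\mathcal P_r$ sign representable. For $H$ levels and margin exponent $\alpha$, they obtain the bound
$$t_n^{\alpha/(2+\alpha)}\log H+1/H+t_nH\log H,$$
where $t_n$ is, up to logarithms, the number of parameters of one classifier divided by $n$.

When $p(X)$ has a bounded density, so that $\alpha=1$, this has order $(V/n)^{1/3}$ up to logarithms. Under A.1 and A.2, Example 2 replaces $V^{1/3}$ in the cube-root term by $(V\log(eD))^{1/6}$, without a margin condition. Theorem 0.1 also shows how this coefficient varies with the design.

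If $K$ is the whole space, nested hyperplanes are parallel, and the problem reduces to the monotone single index model [21]. The eigenvalue measures the additional cost of letting the hyperplanes rotate.

**Remark 5.** The use of Fisher information to confine a random walk to a convex body appears in work of Smirnov and Vershynin, described in [15, §1.3]. The reverse Faber–Krahn problem was solved in [6], and in isotropic position in [15]. I know of no earlier result that identifies the eigenvalue with a minimax risk.

**Remark 6.** The bounds in [1] and [20] do not require a known log-concave design, whereas Theorem 0.1 does. Its estimator searches over nets, and no efficient algorithm is claimed. Under a rank constraint, the two sides of the theorem are shown to match for the designs of Examples 3 and 4, but not for every log-concave design.
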